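# The Inner Loop of `SP2` Converges on Non-convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The `SP2` method of Li, Swartworth, Takáč, Needell and Gower sets a local quadratic model to zero, and solves this equation with undamped Newton–Raphson steps. The method is aimed at indefinite Hessians, yet its inner loop was known to converge only under star-convexity or near a root. We determine exactly when it converges. Started where the model is positive, it finds a root if and only if the model with its negative curvature deleted has a root. Consequently it solves every solvable quadratic equation from every starting point outside an explicit proper affine subspace. We give a dimension-free bound on the number of steps before quadratic convergence begins, and show that this bound is tight up to a constant. When the loop fails, a weighted average of its iterates converges to the Newton point. We also treat complex quadratics, extending the Cayley–Schröder theorem on Newton's method to any number of variables.

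## 1 Introduction

We study the equation

$$
q(w):=q_0+\langle g_0,w-w_0\rangle+\tfrac12\langle \mathbf H(w-w_0),w-w_0\rangle=0,\qquad w\in\mathbb R^d, \tag{1}
$$

where $\mathbf H\neq0$ is symmetric and may be indefinite. The `SP2` method [1] meets this equation at every iteration, with $q$ the second-order expansion of a sampled loss around the current point $w_0$. It solves (1) approximately by repeatedly projecting onto the linearized equation:

$$
w_{k+1}=w_k-t_kg_k,\qquad t_k=\frac{q_k}{\|g_k\|^2},\qquad q_k=q(w_k),\quad g_k=\nabla q(w_k). \tag{2}
$$

If $q_k=0$ we set $t_k=0$. If $q_k\ne0$ and $g_k=0$, the iteration breaks down. We say that (2) *finds a root* if it never breaks down and $w_k$ converges to a root of $q$.

One step of (2) is the stochastic Polyak step, and two steps give the `SP2`$^+$ method. Ten steps are used for `SP2` on the non-convex test functions in [1]. Each step costs one Hessian-vector product, because

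$$
g_{k+1}=g_k-t_k\mathbf Hg_k,\qquad q_{k+1}=\tfrac12t_k^2\langle \mathbf Hg_k,g_k\rangle. \tag{3}
$$

A main motivation for `SP2` is that, when $q_0>0$, one negative eigenvalue of $\mathbf H$ guarantees that (1) has a root. This leaves a basic question.

> *For which quadratics, and from which starting points, does (2) actually find a root?*

There are reasons to expect a complicated answer. The step size $t_k$ has no cap and can change sign. Both $|q_k|$ and the distance to the roots can increase. For cubic polynomials the same iteration can fail on an open set of starting points.

The answer turns out to be simple. Replacing $q$ by $-q$ does not change the iterates, so suppose that $q_0>0$. Let $\mathbf H_+$ be the matrix obtained from $\mathbf H$ by setting its negative eigenvalues to zero, and define the *convexified model*

$$
m(w):=q_0+\langle g_0,w-w_0\rangle+\tfrac12\langle \mathbf H_+(w-w_0),w-w_0\rangle. \tag{4}
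$$

We prove that **(2) finds a root of $q$ if and only if $m$ has a root.** In particular, it suffices that $g_0$ has a nonzero component outside $\operatorname{Range}(\mathbf H_+)$. The iteration never forms $\mathbf H_+$, which appears only in the analysis.

Section 2 reviews earlier work. Section 3 introduces a potential function that decreases at every step, including steps that overshoot. Section 4 derives the convergence criterion and the rates. Section 5 treats complex quadratics, Section 6 gives examples showing sharpness, and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

The closest result is Theorem C.1 of [1]. It assumes that $\langle \mathbf H(w_k-w^*),w_k-w^*\rangle\ge0$ for a root $w^*$ and all $k$, and concludes that $\min_{k<T}q_k\le \|\mathbf H\|\,\|w_0-w^*\|^2/(2T)$. For indefinite $\mathbf H$, this star-convexity assumption is a condition on the unknown trajectory. The global theory of sketched Newton–Raphson [2] also relies on star-convexity.

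Without convexity, the guarantees for (2) that we know of are local or of Kantorovich type [3, 4]. Polyak and Tremba [5] obtain global results by damping. If $\nabla q$ is $L$-Lipschitz and $\|\nabla q\|\ge\sigma$ on a large enough ball, their method takes at most $2L|q_0|/\sigma^2$ damped steps. Their result for the undamped method requires $L|q_0|<2\sigma^2$. We use no damping, allow critical points, and impose a condition only at $w_0$. In computer vision, the length of the first step of (2) is called the Sampson error, and Rydell, Torres and Larsson [6] compare it with the distance to the quadric.

For convex $q$, the analysis of (2) goes back to Polyak [7]. He et al. [8] prove tight rates in that setting. Orabona and D'Orazio [9] show that the iterates can cycle or fail to converge when there is no root. For one complex variable, Schröder [10] and Cayley [11] showed that Newton's method for a quadratic with distinct roots fails only on their perpendicular bisector.

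Our proofs borrow three ideas. The first is Polyak's distance estimate [7]. The second is the linearization of a concave part, which is standard in DC programming [12]. The third, used in Proposition 4.4, is a case split according to the strength of the negative curvature, as in Carmon and Duchi [13].

## 3 The Multi-step `SP2`$^+$ Method

### 3.1 Splitting the variables

The main argument applies to more than quadratics.

**Assumption 3.1.** There is an orthogonal decomposition $\mathbb R^d=X\oplus Y$ such that, writing $w=(x,y)$,

$$
q(w)=A(x)-B(y).
$$

The functions $A$ and $B$ are $\mu$-strongly convex with $L$-Lipschitz gradients, where $0\le\mu\le L$ and $L>0$. Either subspace may be trivial.

Every quadratic (1) satisfies this with $X=\operatorname{Range}(\mathbf H_+)$, $L=\|\mathbf H\|$ and $\mu=0$. If $g_0\in\operatorname{Range}(\mathbf H)$, the iterates remain in $w_0+\operatorname{Range}(\mathbf H)$. Restricting to that space, we may take $\mu$ to be the smallest nonzero singular value of $\mathbf H$.

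A non-quadratic example is the residual $\sum_j c_j\phi(\langle\theta_j,\xi\rangle)-\eta$ of a two-layer network on one data point $(\xi,\eta)$, with fixed output weights $c_j$ and softplus activation $\phi$. Here the hidden weights $\theta_j$ split according to the sign of $c_j$.

### 3.2 A decreasing potential

At a point $w=(x,y)$ with $q(w)>0$, define

$$
m_w(u,v):=A(u)-B(y)-\langle\nabla B(y),v-y\rangle .
$$

If $q(w)<0$, apply the same definition to $-q$, exchanging the roles of $A$ and $B$. For a quadratic with $q_0>0$, the function $m_{w_0}$ is the model (4).

**Definition 3.2.** If $q(w)\ne0$, let

$$
e_w(s):=\min_z\Big\{m_w(z)+\frac{\|z-w\|^2}{2s}\Big\},\qquad 
\tau(w):=\inf\{s>0: e_w(s)\le0\},
$$

with $\inf\emptyset=\infty$. If $q(w)=0$, let $\tau(w)=0$. We write $\tau_k=\tau(w_k)$.

For $q(w)\neq0$, the number $\tau(w)$ is finite exactly when $m_w$ takes a negative value. Convexity gives $e_w(s)\ge|q(w)|-\frac s2\|\nabla q(w)\|^2$. Moreover $e_w$ is nonincreasing, and it is continuous because it is a finite concave function of $1/s$. Therefore

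$$
q_k\neq0,\ \ \tau_k<\infty\quad\Longrightarrow\quad g_k\ne0,\quad 2|t_k|\le\tau_k,\quad e_{w_k}(\tau_k)=0. \tag{5}
$$

When $q(w)>0$, minimizing over the second block gives

$$
e_w(s)=\min_u\Big\{A(u)+\frac{\|u-x\|^2}{2s}\Big\}-B(y)-\frac s2\|\nabla B(y)\|^2, \tag{6}
$$

and taking $u=x$ shows that

$$
\tau(w)\le \frac{2q(w)}{\|\nabla B(y)\|^2}. \tag{7}
$$

For a quadratic with $q_0>0$ we have $e_{w_0}(s)=q_0-\frac12\langle g_0,(\mathbf H_++\mathbf I/s)^{-1}g_0\rangle$, and hence

$$
\frac1{\tau_0}=\max\Big\{0,\ \lambda_{\max}\Big(\frac{g_0g_0^\top}{2q_0}-\mathbf H_+\Big)\Big\}. \tag{8}
$$

For a convex generalized linear model, where $g_0=a\xi$ and $\mathbf H=h\xi\xi^\top$, this equals $\|\xi\|^2(a^2-2hq_0)_+/(2q_0)$. So $1/\tau$ is a multivariate version of the discriminant in Lemma 3.1 of [1].

The next lemma is the key step.

**Lemma 3.3.** Let Assumption 3.1 hold and let $0<\tau_k<\infty$. Then

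$$
\tau_{k+1}\le\tau_k-\tfrac32|t_k|
\qquad\text{and}\qquad
\tau_{k+1}\le\tau_k-\min\Big\{\frac{\tau_k}{2},\ |t_k|(1+\mu\tau_k)\Big\}.
$$

Thus $\tau_0$ bounds the sum of all step sizes, whatever their signs. One small step size is enough to finish, by the following standard estimate.

**Lemma 3.4.** Let $\nabla q$ be $L$-Lipschitz. If $L|t_K|\le\frac14$ for some $K$, then (2) finds a root, and $|q_{K+j}|\le4^{1-2^j}|q_K|$ for all $j\ge0$.

## 4 Convergence Theory

**Theorem 4.1.** Let Assumption 3.1 hold and let $q_0>0$.

1. The iteration (2) finds a root of $q$ if and only if $m_{w_0}$ has a root.
2. Suppose that $\tau_0<\infty$, which holds whenever $\nabla B(y_0)\ne0$. Then $\sum_k|t_k|\le\frac23\tau_0$. The first index $K$ with $L|t_K|\le\frac14$ satisfies

$$
K\le\frac{6L}{\mu}\log(1+\mu\tau_0)\le 6L\tau_0, \tag{9}
$$

where the middle expression means $6L\tau_0$ if $\mu=0$. From step $K$ on, the convergence is quadratic, as in Lemma 3.4.

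For example, let $\mathbf H$ be invertible with condition number $\kappa=L/\mu$, and let $g_0^-\neq0$ be the component of $g_0$ in its negative eigenspace. Then (7) and (9) give

$$
K\le6\kappa\log\big(1+2\mu q_0/\|g_0^-\|^2\big).
$$

Proposition 6.1 shows that (9) is tight up to a constant factor. For quadratics we can also list all the bad starting points.

**Corollary 4.2.** Let $q$ be a quadratic.

- If $q$ has no critical point, or has a critical point that is a root, then (2) finds a root from every starting point.
- If $q$ has a critical point $w_c$ with $q(w_c)>0$, then (2) fails exactly on $w_c+E$, where $E$ is spanned by the eigenvectors of $\mathbf H$ with nonnegative eigenvalues.
- If $q$ has a critical point $w_c$ with $q(w_c)<0$, the same holds with nonpositive eigenvalues.

The space $w_c+E$ contains no root, so it is a proper subspace whenever (1) is solvable. The gradient at each of its points lies in $E$. Hence (2) fails only from points where every method that moves in the span of its past gradients must fail.

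We next bound the iterates and residuals, and describe what happens on failure. Let $R$ and $R_+$ be the distances from $w_0$ to the roots of $q$ and of $m$, respectively. Write $\Delta_k=w_{k+1}-w_k$.

**Theorem 4.3.** Let $q$ be a quadratic with $q_0>0$, and let $L=\|\mathbf H\|$.

1. If $R_+<\infty$, then

$$
\sup_k\|w_k-w_0\|\le7R_+,\qquad \sum_{k\ge0}\|\Delta_k\|^2\le8R_+^2,\qquad \sum_{k\ge1}|q_k|\le4LR_+^2 .
$$

2. If $R_+=\infty$, then the Newton point $w_N=w_0-\mathbf H^\dagger g_0$ is a critical point of $q$. Either some iterate equals $w_N$, or the averages $\bar w_T=\sum_{k<T}t_kw_k\big/\sum_{k<T}t_k$ converge to $w_N$, with

$$
\|\nabla q(\bar w_T)\|^2\le\frac{4Lq_0}{T}.
$$

Part 1 gives $\min_{1\le k\le T}|q_k|\le4LR_+^2/T$. For convex $q$ we have $R_+=R$, and this is the rate in [1] up to a constant. The bound now holds for every signature and needs no assumption on the trajectory.

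Part 2 connects with the rule in [1, Lemma 3.1], which takes a Newton step when a generalized linear model gives a quadratic without roots. For a general model, the inner loop computes that same step through its average.

Finally, negative curvature gives a bound that ignores the small eigenvalues, provided we add a stopping test. When $g_k\neq0$, the line $w_k+\mathbb Rg_k$ contains a root exactly when

$$
\|g_k\|^4\ge2q_k\langle \mathbf Hg_k,g_k\rangle. \tag{10}
$$

In that case a scalar quadratic equation gives an exact root. By (3), the test needs no extra Hessian-vector product.

**Proposition 4.4.** Let $q$ be a quadratic with $q_0>0$, and let $L=\|\mathbf H\|$. Suppose that the smallest eigenvalue of $\mathbf H$ is $-\nu<0$, with a unit eigenvector $v$ such that $\gamma:=|\langle g_0,v\rangle|>0$. Put $\ell=\log(2+6Lq_0/\gamma^2)$. If (10) fails at $w_0,\dots,w_k$, then $q_0,\dots,q_k>0$ and

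$$
k\le 3\ell L/\nu .
$$

If in addition $q_0,\dots,q_k>\varepsilon>0$, then $k\le6\ell LR^2/\varepsilon$.

So when $\nu$ is comparable to $L$, logarithmically many Hessian-vector products give an exact root, however ill-conditioned $\mathbf H$ is.

## 5 Complex Quadratics

Let $q:\mathbb C^d\to\mathbb C$ be a polynomial of degree two, and let $g_k$ be its vector of complex partial derivatives at $w_k$. Projecting onto the linearized equation gives

$$
w_{k+1}=w_k-t_k\overline{g_k},\qquad t_k=q_k/\|g_k\|^2\in\mathbb C. \tag{11}
$$

For $d=1$ this is Newton's method.

The iteration commutes with translations and unitary changes of variables, and is unchanged when $q$ is multiplied by a nonzero constant. Use the Takagi factorization to diagonalize the Hessian, complete the squares, and adjust phases. After discarding the variables that do not occur in $q$, which never move, we reach one of the forms

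$$
\text{(I)}\quad q=\tfrac12\sum_{j=1}^n\lambda_jz_j^2+\beta\zeta,
\qquad\qquad
\text{(II)}\quad q=\tfrac12\sum_{j=1}^n\lambda_jz_j^2+c .
$$

Here $z_j$ and $\zeta$ are the variables, and $\lambda_j>0$, $\beta>0$, $c\ge0$.

**Theorem 5.1.** In case (I), and in case (II) with $c=0$, the iteration (11) finds a root from every starting point. In case (II) with $c>0$, it finds a root if and only if $w_0\notin\mathbb R^n$.

For $n=1$ and $c>0$, the real line is the perpendicular bisector of the two roots, so we recover the Cayley–Schröder theorem. The step sizes are now complex, and the proof uses a different potential from Lemma 3.3.

## 6 Examples

### 6.1 The step count is tight

**Proposition 6.1.** Let $\mu\in(0,1]$ and $\bar\tau\ge60$. There is a quadratic on $\mathbb R^2$ with Hessian $\operatorname{diag}(1,-\mu)$, and a starting point with $q_0>0$ and $\tau_0\le\bar\tau$, such that

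$$
t_k\ge\tfrac32\quad\text{and}\quad q_k\ge\tfrac12q_0\qquad\text{for all }\ k\le\frac1{6\mu}\log\Big(1+\frac{\mu\bar\tau}{60}\Big).
$$

Since $\log(1+s/60)\ge\frac1{60}\log(1+s)$ for $s\geq0$, this matches (9) up to an absolute constant. That many steps may be needed even to halve the residual.

The constant $\frac32$ in Lemma 3.3 is also optimal. For $q(y)=1-y^2/2$ and $0<y_0<\sqrt2$, formulas (3) and (8) give $\tau_0=2t_0$ and $\tau_1=t_0^2/(1+2t_0)$. Hence $(\tau_0-\tau_1)/t_0\to\frac32$ as $y_0\to0$.

### 6.2 The root need not be near the projection

Take the scalar matrix completion equation $q(u,v)=1-uv$, and start at $w_0=(\delta,0)$ with $0<\delta\le1$. Then $R\le\sqrt2$, but (2) stops at the root $w_1=(\delta,1/\delta)$. So $R_+$ cannot be replaced by a constant multiple of $R$ in the distance bound of Theorem 4.3. The output of the inner loop can be arbitrarily far from the exact projection that defines the ideal `SP2` step.

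### 6.3 Cubic models

The classical example $q(w)=w^3-2w+2$ has a real root, but (2) has the cycle $0\mapsto1\mapsto0$. The cycle is attracting because $q''(0)=0$. Convergence from almost every starting point therefore does not extend to third-order models.

## 7 Conclusion

The inner loop of `SP2` needs neither star-convexity nor damping. On a quadratic, it finds a root whenever any gradient-span method could, and its worst-case step count is determined up to a constant by $L$, $\mu$ and $\tau_0$.

These results concern one equation at a time. They do not establish convergence of the outer stochastic iteration on non-convex losses, and Section 6.2 shows that such an analysis cannot simply treat the inner loop as a projection. It also remains open whether a dimension-free bound like (9) holds for complex quadratics.

## References

[1] S. Li, W. J. Swartworth, M. Takáč, D. Needell and R. M. Gower. SP2: A second order stochastic Polyak method. arXiv:2207.08171, 2022.

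[2] R. Yuan, A. Lazaric and R. M. Gower. Sketched Newton–Raphson. *SIAM J. Optim.* 32, 2022.

[3] Y. Levin and A. Ben-Israel. Directional Newton methods in $n$ variables. *Math. Comp.* 71:251–262, 2002.

[4] I. K. Argyros. A semilocal convergence analysis for directional Newton methods. *Math. Comp.* 80:327–343, 2011.

[5] B. Polyak and A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. arXiv:1703.07810, 2017.

[6] F. Rydell, A. Torres and V. Larsson. Revisiting Sampson approximations for geometric estimation problems. arXiv:2401.07114, 2024.

[7] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[8] C. He, W. Gao, B. Jiang, M. Udell and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

[9] F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219, 2025.

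[10] E. Schröder. Ueber iterirte Functionen. *Math. Ann.* 3, 1871.

[11] A. Cayley. Application of the Newton–Fourier method to an imaginary root of an equation. *Quart. J. Pure Appl. Math.* 16, 1879.

[12] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22, 1997.

[13] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. arXiv:2003.04546, 2020.

## A Proofs

In the real case we use two facts throughout:

$$
\|\Delta_k\|^2=t_kq_k,\qquad |q_{k+1}|\le\tfrac L2\|\Delta_k\|^2. \tag{12}
$$

The second holds because the linearization of $q$ at $w_k$ vanishes at $w_{k+1}$.

### A.1 Proof of Lemma 3.3

We drop the index $k$ and use primes for $k+1$. Replacing $q$ by $-q$ preserves the iterates, $\tau$ and $|t|$, so assume that $q=q(w)>0$. Put $a=\|\nabla A(x)\|^2$ and $b=\|\nabla B(y)\|^2$. Then

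$$
q=t(a+b),\qquad x'=x-t\nabla A(x),\qquad y'=y+t\nabla B(y),
$$

and $0<t\le\tau/2$ by (5). We must show that $\tau'\le\min\{s_1,s_2\}$, where

$$
s_1=\tau-\tfrac32t,\qquad s_2=\max\{\tau/2,\ \tau-t-\mu t\tau\}.
$$

Both numbers are at least $t/2$. If $q(w')=0$, there is nothing to prove.

**Case 1: $q(w')<0$.** Here $m_{w'}$ keeps $B$ and linearizes $A$ at $x'$. Evaluate it at the point $(x',y)$, whose squared distance from $w'$ is $t^2b$. By convexity of $A$,

$$
m_{w'}(x',y)=B(y)-A(x')\le B(y)-A(x)+ta=-tb.
$$

Hence $e_{w'}(t/2)\le-tb+tb=0$, and so $\tau'\le t/2$.

**Case 2: $q(w')>0$.** Let $p$ be the minimizer in (6) for $s=\tau$, and put $r=\|p-x\|^2$. Since $e_w(\tau)=0$,

$$
A(p)=B(y)+\frac{\tau b}2-\frac r{2\tau},
\qquad\text{so}\qquad
A(x)-A(p)=q-\frac{\tau b}2+\frac r{2\tau}. \tag{13}
$$

Optimality gives $\nabla A(p)=(x-p)/\tau$, so convexity gives $A(x)-A(p)\ge r/\tau$. By (13),

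$$
q\ge\frac r{2\tau}+\frac{\tau b}2. \tag{14}
$$

Strong convexity gives $\langle\nabla A(x),x-p\rangle\ge A(x)-A(p)+\mu r/2$. Using (13), the identity $t^2a=tq-t^2b$, and then (14), we obtain

$$
\begin{aligned}
\|x'-p\|^2&=r-2t\langle\nabla A(x),x-p\rangle+t^2a\\
&\le r\Big(1-\mu t-\frac t\tau\Big)-tq+t\tau b-t^2b\\
&\le r\Big(1-\mu t-\frac{3t}{2\tau}\Big)+tb\Big(\frac\tau2-t\Big).
\end{aligned} \tag{15}
$$

In the other block, strong monotonicity of $\nabla B$ gives $\langle\nabla B(y'),\nabla B(y)\rangle\ge(1+\mu t)b$. By Cauchy–Schwarz and convexity, respectively,

$$
\|\nabla B(y')\|^2\ge(1+\mu t)^2b,\qquad B(y')\ge B(y)+tb. \tag{16}
$$

Now apply (6) at $w'$ with the test point $u=p$. Substituting (13), (15) and (16) gives, for every $s>0$,

$$
e_{w'}(s)\le\frac r{2s\tau}\Big[\tau-\tfrac32t-\mu t\tau-s\Big]
+\frac b2\Big[(\tau-2t)\Big(1+\frac t{2s}\Big)-s(1+\mu t)^2\Big].
$$

The first bracket is nonpositive for both $s=s_1$ and $s=s_2$. The second is nonpositive for $s=s_1$, because then

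$$
(\tau-2t)\Big(1+\frac t{2s}\Big)=\frac{(s-t/2)(s+t/2)}s\le s.
$$

It is also nonpositive for $s=s_2$, because then $2s\ge\tau$ and

$$
(\tau-2t)\Big(1+\frac t{2s}\Big)\le(\tau-2t)\Big(1+\frac t\tau\Big)\le\tau-t\le s+\mu t\tau\le s(1+\mu t)^2.
$$

Thus $e_{w'}(s_1)\le0$ and $e_{w'}(s_2)\le0$. ∎

### A.2 Proof of Lemma 3.4

Let $\alpha_k=L|t_k|$. If $\alpha_k=0$, then $w_k$ is a root. Suppose that $0<\alpha_k\le\frac14$. By (12) and the Lipschitz bound,

$$
|q_{k+1}|\le\tfrac12\alpha_k|q_k|,\qquad\|g_{k+1}\|\ge(1-\alpha_k)\|g_k\|>0. \tag{17}
$$

It follows that

$$
\alpha_{k+1}\le\frac{\alpha_k^2}{2(1-\alpha_k)^2}\le\alpha_k^2,
\qquad
\|\Delta_{k+1}\|\le\frac{\alpha_k}{2(1-\alpha_k)}\|\Delta_k\|\le\tfrac16\|\Delta_k\|.
$$

By induction the iterates are well defined and Cauchy, and $\alpha_{K+j}\le4^{-2^j}$. Multiplying the residual bounds in (17) gives $|q_{K+j}|\le4^{1-2^j}|q_K|$. ∎

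### A.3 Proof of Theorem 4.1

**Suppose that $\tau_0<\infty$.** Then $m_{w_0}$ takes both signs, so it has a root. By (5) and Lemma 3.3, the iteration never breaks down and $\sum_k|t_k|\le\frac23\tau_0$. Hence $K$ is finite, and Lemma 3.4 shows that (2) finds a root.

For $k<K$ we have $|t_k|>1/(4L)$, and so $\tau_k>1/(2L)$ by (5). Since $\mu\le L$, this gives $1+\mu\tau_k\le3L\tau_k$. The second inequality of Lemma 3.3 then yields

$$
\tau_{k+1}\le\tau_k-\frac{1+\mu\tau_k}{6L}.
$$

If $\mu=0$, summing gives $K\le6L\tau_0$. If $\mu>0$, we obtain

$$
1\le1+\mu\tau_K\le\Big(1-\frac\mu{6L}\Big)^K(1+\mu\tau_0),
$$

which gives (9).

**Suppose that $\tau_0=\infty$.** Then $m:=m_{w_0}$ is nonnegative, and $\nabla B(y_0)=0$ by (7). The iterates stay in the closed set $X\times\{y_0\}$, on which $q=m$ and $\nabla q=\nabla m$. If $m$ has no root, they therefore cannot converge to a root of $q$.

If $m$ has a root $p$, we use the classical argument of [7]. Convexity gives $\langle g_k,w_k-p\rangle\ge q_k\ge0$. So there is no breakdown, and

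$$
\|w_{k+1}-p\|^2\le\|w_k-p\|^2-\|\Delta_k\|^2. \tag{18}
$$

The iterates are bounded, and $q_k\to0$ by (12). Any cluster point is thus a root of both $m$ and $q$. Using it as $p$ in (18) shows that the whole sequence converges to it. ∎

### A.4 Proof of Corollary 4.2

By Theorem 4.1, a starting point with $q_0>0$ fails exactly when the model (4) is positive everywhere. This happens if and only if

$$
g_0\in\operatorname{Range}(\mathbf H_+)\quad\text{and}\quad q(w_N)>0,\qquad\text{where } w_N=w_0-\mathbf H^\dagger g_0. \tag{19}
$$

Indeed, the first condition says that $m$ is bounded below. When it holds, $w_N$ minimizes $m$, is a critical point of $q$, and satisfies $m(w_N)=q(w_N)$.

All critical points of a quadratic have the same value. So failure with $q_0>0$ requires a critical point $w_c$ with $q(w_c)>0$. Given such a point, $g_0=\mathbf H(w_0-w_c)$ lies in $\operatorname{Range}(\mathbf H_+)$ exactly when $w_0\in w_c+E$, and $q$ is positive on that space. Starting points with $q_0<0$ are handled by passing to $-q$. ∎

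### A.5 Proof of Theorem 4.3

**Part 1.** By (12), the third bound follows from the second. If $\tau_0=\infty$, the first two follow from (18), with $p$ the nearest root of $m$.

Now let $\tau=\tau_0<\infty$, and translate so that $w_0=0$. The function $m(z)+\|z\|^2/(2\tau)$ is $(1/\tau)$-strongly convex and has minimum value zero. Let $z^*=(x^*,y^*)$ be its minimizer, and put $\rho=\|z^*\|$. At any root $z$ of $m$, strong convexity gives $\|z\|^2\ge\|z-z^*\|^2$. Hence $\rho\le2R_+$.

Optimality gives $\nabla m(z^*)=-z^*/\tau$, and in particular $y^*=\tau\nabla B(0)$. The point $p=(x^*,0)$ therefore satisfies

$$
\nabla q(p)=-\frac{z^*}\tau,\qquad q(p)=m(z^*)+\langle\nabla B(0),y^*\rangle=\frac{\|y^*\|^2-\|x^*\|^2}{2\tau}.
$$

So $\|p\|\le\rho$, $\|\nabla q(p)\|=\rho/\tau$ and $2|q(p)|\le\rho^2/\tau$.

Since $q$ is quadratic, $q_k-q(p)=\frac12\langle g_k+\nabla q(p),w_k-p\rangle$. Expanding the square and using (12) gives

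$$
\|w_{k+1}-p\|^2=\|w_k-p\|^2-3\|\Delta_k\|^2+2t_k\big(2q(p)+\langle\nabla q(p),w_k-p\rangle\big).
$$

Let $D_n=\max_{k\le n}\|w_k-p\|$. Summing over $k<n$ and using $\sum_k|t_k|\le\frac23\tau$, we get

$$
\|w_n-p\|^2+3\sum_{k<n}\|\Delta_k\|^2\le\tfrac73\rho^2+\tfrac43\rho D_n .
$$

The right side is nondecreasing in $n$, so it also bounds $D_n^2$. Thus $(D_n-\frac73\rho)(D_n+\rho)\le0$, which gives $D_n\le\frac73\rho$. We conclude that

$$
\|w_n\|\le\tfrac{10}3\rho\le7R_+,\qquad\sum_k\|\Delta_k\|^2\le\tfrac{49}{27}\rho^2\le8R_+^2.
$$

**Part 2.** Here (19) holds. The iterates stay in $w_N+\operatorname{Range}(\mathbf H_+)$, where $q$ is positive and strongly convex with minimizer $w_N$. Breakdown can occur only at $w_N$, so suppose that no iterate equals $w_N$.

We have $\|g_k\|^2\le2L(q_k-q(w_N))\le2Lq_k$. Therefore $\Theta:=\sum_{k<T}t_k\ge T/(2L)$. By convexity,

$$
\|w_{k+1}-w_0\|^2\le\|w_k-w_0\|^2+2t_k(q_0-q_k)+t_kq_k\le\|w_k-w_0\|^2+2t_kq_0,
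$$

so $\|w_T-w_0\|^2\le2q_0\Theta$. Since $\nabla q$ is affine, $\nabla q(\bar w_T)=(w_0-w_T)/\Theta$. Hence $\|\nabla q(\bar w_T)\|^2\le2q_0/\Theta\le4Lq_0/T$, and strong convexity gives $\bar w_T\to w_N$. ∎

### A.6 Proof of Proposition 4.4

The model $m$ is affine along $v$, with slope $\pm\gamma$. So $R_+\le q_0/\gamma$, and the iteration is well defined.

Suppose that $q_j>0$ and that (10) fails at $w_j$. Then $\langle \mathbf Hg_j,g_j\rangle>0$, so $q_{j+1}>0$ by (3). Also

$$
t_j>\frac{\|g_j\|^2}{2\langle \mathbf Hg_j,g_j\rangle}\ge\frac1{2L}.
$$

By induction, $q_j>0$ and $t_j>1/(2L)$ for all $j\le k$. By (3), $\langle g_{j+1},v\rangle=(1+\nu t_j)\langle g_j,v\rangle$. Combining this with Theorem 4.3 gives

$$
\frac\gamma{2L}\Big(1+\frac\nu{2L}\Big)^k\le\|\Delta_k\|\le\sqrt8\,R_+\le\frac{3q_0}\gamma .
$$

Since $\log(1+s)\ge\frac23s$ on $[0,\frac12]$, we obtain $k\le3\ell L/\nu$.

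This also proves the second claim when $\varepsilon<2\nu R^2$. Suppose instead that $\varepsilon\ge2\nu R^2$, and let $w^*$ be a root of $q$ nearest to $w_0$. If $j\le k$ and $\|w_j-w^*\|\le R$, then

$$
\langle g_j,w_j-w^*\rangle\ge q_j-\tfrac\nu2R^2\ge\tfrac34q_j,
$$

and hence

$$
\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2-\tfrac12t_jq_j\le\|w_j-w^*\|^2-\frac\varepsilon{4L}.
$$

By induction this holds for all $j\le k$. Therefore $k\le4LR^2/\varepsilon\le6\ell LR^2/\varepsilon$, because $\ell\ge\log2>\frac23$. ∎

### A.7 Proof of Theorem 5.1

Let $L=\max_j\lambda_j$. We use primes for the next iterate, write $\Delta=w'-w$, and let $\delta_j=z_j'-z_j=-t\lambda_j\bar z_j$. Then $\|\Delta\|^2=t\bar q=|t||q|$ and $q'=\frac12\sum_j\lambda_j\delta_j^2$. The estimates (17) still hold, so Lemma 3.4 applies. We may therefore assume that every step satisfies

$$
|t|>\frac1{4L},\qquad\text{and hence}\qquad\|\Delta\|\ge\frac{\|g\|}{4L}. \tag{20}
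$$

**Case (I).** Since $\|g\|\ge\beta$, there is no breakdown. Put $V=\sum_j|z_j|^2+2|\zeta|^2$. Using $\sum_j\lambda_jz_j^2+2\beta\zeta=2q$, we find

$$
V'-V=-4\|\Delta\|^2+|t|^2(\|g\|^2+\beta^2)\le-2\|\Delta\|^2\le-\frac{\beta^2}{8L^2}.
$$

As $V\ge0$, (20) cannot hold at every step.

**Case (II).** Using $\sum_j\lambda_jz_j^2=2(q-c)$, we find

$$
\|w'\|^2=\|w\|^2-3\|\Delta\|^2+4c\operatorname{Re}t. \tag{21}
$$

If $c=0$, the only critical point is a root, so there is no breakdown. By (21) the steps tend to zero, and then (20) gives $g_k\to0$. So the iterates converge to the root $0$.

Now let $c>0$. The space $\mathbb R^n$ is preserved by the iteration and contains no root, so real starting points fail. Suppose that $w_0\notin\mathbb R^n$. We show that (20) cannot hold at every step.

*Step 1: a monotone quantity.* Define

$$
G=\tfrac12\sum_j\lambda_j|z_j|^2,\qquad M=G+c-|q|,\qquad\omega=q/|q|.
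$$

By the triangle inequality, $0\le M\le2G$, and $M=0$ only when every $z_j$ is real. So $M_0>0$. Expanding $G'$ and using $|q'|\le\frac12\sum_j\lambda_j|\delta_j|^2$ gives

$$
M'-M\ge|t|\sum_j\lambda_j^2\big(|z_j|^2-\operatorname{Re}(\bar\omega z_j^2)\big)\ge0. \tag{22}
$$

Thus $2G_k\ge M_0$. Consequently $\|g_k\|\ge\sigma$ for some $\sigma>0$ and all $k$, and there is no breakdown.

*Step 2: the iterates are bounded.* By (21), $\|w'\|^2-\|w\|^2\le|t|(4c-3|q|)$. So the norm can increase only when $|q|<4c/3$. In that event

$$
\|g\|^2=|q|/|t|<16Lc/3,\qquad\|\Delta\|=|q|/\|g\|<4c/(3\sigma).
$$

Since $\|w\|\le\|g\|/\min_j\lambda_j$, any step that increases the norm ends in a fixed ball.

*Step 3: the phase converges.* By Steps 1 and 2, $M_k$ converges to a finite limit $M_\infty>0$. By (20) and (22), $|z_j|^2-\operatorname{Re}(\bar\omega z_j^2)\to0$ along the iterates, for each $j$. Every $u\in\mathbb C$ satisfies $\big|u-|u|\big|^2=2|u|(|u|-\operatorname{Re}u)$. So boundedness gives $\bar\omega z_j^2-|z_j|^2\to0$. Multiplying by $\lambda_j/2$ and summing,

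$$
\bar\omega_k(q_k-c)-G_k=c(1-\bar\omega_k)-M_k\longrightarrow0 .
$$

Thus $\omega_k\to1-M_\infty/c$. This limit is real, is less than one, and has modulus one, so it equals $-1$.

It follows that $\operatorname{Re}t_k<0$ for all large $k$. By (20) and (21), $\|w_k\|^2$ then drops by at least $3\sigma^2/(16L^2)$ at every step, which is impossible. ∎

### A.8 Proof of Proposition 6.1

Let $c=\bar\tau/3\ge20$, and take

$$
q(x,y)=c+\tfrac12x^2-y-\tfrac\mu2y^2,\qquad y_0=0,\qquad T=\Big\lfloor\frac1{6\mu}\log\Big(1+\frac{\mu c}{20}\Big)\Big\rfloor .
$$

We will choose $x_0$ so that $t_0,\dots,t_T$ all lie in $I=[\frac32,3]$. Put

$$
P_k=x_k^2,\qquad G_k=(1+\mu y_k)^2,\qquad Z_k=c-\frac{G_k-1}{2\mu},\qquad W_k=Z_k-\frac{G_k}2 .
$$

Then $q_k=Z_k+P_k/2$, and

$$
t_k=\frac12+\frac{W_k}{P_k+G_k},\qquad P_{k+1}=(t_k-1)^2P_k,\qquad G_{k+1}=(1+\mu t_k)^2G_k .
$$

If $k\le T$ and $t_0,\dots,t_{k-1}\in I$, then $1\le G_k\le e^{6\mu T}\le1+\mu c/20$. Hence

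$$
G_k\le0.1c,\qquad Z_k\ge0.975c,\qquad0.925c\le W_k\le c. \tag{23}
$$

Now let $k<T$ and $t_0,\dots,t_k\in I$, so that (23) holds at both $k$ and $k+1$.

- If $t_k=\frac32$, then $P_k\le W_k\le c$. So $P_{k+1}+G_{k+1}\le0.35c$, and $t_{k+1}>3$.
- If $t_k=3$, then $P_k=0.4W_k-G_k\ge0.27c$. So $P_{k+1}\ge1.08c$, and $t_{k+1}<\frac32$.

View each $t_k$ as a function of $P_0$. Since $t_0=\frac12+(c-\frac12)/(P_0+1)$, there is a compact interval $J_0\subset(0,c)$ with $t_0(J_0)=I$.

Suppose that $k<T$ and that $J_k$ is a compact interval on which $t_0,\dots,t_k\in I$, with $t_k(J_k)=I$. Then $t_{k+1}$ is continuous on $J_k$, and by the two cases above it takes values on both sides of $I$. So some compact interval $J_{k+1}\subset J_k$ satisfies $t_{k+1}(J_{k+1})=I$.

Choose $P_0\in J_T$. Then $q_0\le\frac32c$, and (7) gives $\tau_0\le3c=\bar\tau$. For every $k\le T$ we have $t_k\ge\frac32$ and $q_k\ge Z_k\ge q_0/2$. ∎
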